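\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\clco{\overline{\mathrm{co}}\,}
\def\ri{\mathrm{ri}\,}
\def\lin{\mathrm{span}\,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]

\allowdisplaybreaks

\title{Constraint Sets That Dispense with Saturation in Nonconvex Variational Problems in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonconvex variational problems with a constraint $\int\Phi(t,u(t))d\mu\in C$ in an infinite-dimensional Banach space are known to be solvable for all data only when the nonatomic measure $\mu$ is saturated. This paper determines which closed convex sets $C$ make saturation necessary. Fix $C$ and a nonatomic measure space that is not saturated, such as the Lebesgue interval. Then the existence of solutions, the convexity of the value function, and its lower semicontinuity each hold for all remaining data if and only if no infinite-dimensional closed affine subspace meets $C$ in exactly one point. The criterion is the same for Bochner and Gelfand integrals. Sets that satisfy it may be defined by a continuum of inequalities and may have extreme points. A separable Banach space contains a bounded set of this kind if and only if it is isomorphically polyhedral.
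\end{abstract}

\section{Introduction}
The allocation problem of Aumann and Perles \cite{ap65} has the following infinite-dimensional counterpart:
\begin{equation}
\label{P}
\begin{aligned}
& \inf_{u}\int_T\varphi(t,u(t))d\mu \\
& \text{s.t. $\int_T\Phi(t,u(t))d\mu\in C$ and $u(t)\in U(t)$ a.e.\ $t\in T$.}
\end{aligned}
\tag{$\mathrm{P}_0$}
\end{equation}
Here $(T,\Sigma,\mu)$ is a nonatomic finite measure space, $C$ is a subset of a separable Banach space or of its dual, and no convexity is required of $\varphi$, $\Phi$, or $U$. In finite dimensions, the Lyapunov convexity theorem turns every relaxed solution into an ordinary one; see \cite{bl73,dww51}. In infinite dimensions, only approximate versions of that theorem survive \cite{uh69}, and two remedies have been developed. One imposes a noninjectivity or conditional nonatomicity condition on the vector measure that defines the constraint \cite{as22,kr68,kn75}. The other assumes that the measure space is saturated \cite{ks13,ks14,po08,sa17,sy08}.

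Taking the second route, Sagara \cite[Theorems 3.3, 3.4, 3.7, and 3.8]{sa19} proved that, under saturation and natural compactness hypotheses, \eqref{P} has a solution and, for convex $C$, a convex lower semicontinuous value function. He also showed that existence for every quartet $(\varphi,\Phi,U,C)$ forces saturation; see also \cite[Theorem 4.4]{sa17}. In this converse, $C$ is chosen along with the other data to produce a counterexample. In applications $C$ is given: it is a positive cone, a ball of tolerance, or the solution set of a system of inequalities. This raises a question that does not seem to have been studied: \textit{for which constraint sets is saturation actually needed?}

We answer this question for all closed convex sets. Call $C$ \textit{blunt} if no infinite-dimensional closed affine subspace meets it in exactly one point. We show that each of the three conclusions above holds for all $(\varphi,\Phi,U)$ if and only if the measure space is saturated or $C$ is blunt (Theorems \ref{main} and \ref{main*}). Thus an infinite-dimensional equality constraint hidden in a section of $C$ is the only obstruction. Saturation is needed for the positive cone of every infinite-dimensional separable Banach lattice, even if the cone has interior points. It is not needed for the unit ball of $c_0$, nor for certain systems of a continuum of inequalities in Hilbert space. One might expect the right condition to be that all faces of $C$ have finite codimension, but this is false, since a blunt set can have an extreme point. We also prove that a separable Banach space contains a bounded blunt set precisely when it has an equivalent polyhedral norm (Theorem \ref{poly}).

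The main step is geometric: every closed affine section of a blunt set has interior points relative to a subspace of finite codimension (Theorem \ref{geo}). This lets us move a relaxed solution, at no cost, to a point where only finitely many constraints must be matched exactly and the others approximately. For Gelfand integrals, approximation in norm is not available. There we show that bluntness makes the relevant polar set weakly compact, which supplies a substitute.

\section{Preliminaries}
\subsection{Controls and Their Integrals}
All vector spaces are real. Throughout, $(T,\Sigma,\mu)$ is a complete nonatomic finite measure space with $\mu(T)>0$, $E$ is a separable Banach space, and $X$ is a Polish space with at least two points. The closed unit ball of the Banach space under discussion is denoted by $B$.

Let $U:T\twoheadrightarrow X$ be a multifunction with nonempty values whose graph belongs to $\Sigma\otimes\mathrm{Borel}(X)$. A \textit{control} is a measurable function $u:T\to X$ with $u(t)\in U(t)$ a.e. A \textit{relaxed control} is a transition probability $\lambda=(\lambda_t)_{t\in T}$ from $T$ to $X$ with $\lambda_t(U(t))=1$ a.e. By an \textit{integrand} with values in $E$ we mean a $\Sigma\otimes\mathrm{Borel}(X)$-measurable function $\gamma:T\times X\to E$ for which there is $\psi\in L^1(\mu)$ with $\|\gamma(t,a)\|\le\psi(t)$ whenever $a\in U(t)$. We write
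$$
I_\gamma(u)=\int_T\gamma(t,u(t))d\mu,\qquad I_\gamma(\lambda)=\int_T\int_X\gamma(t,a)d\lambda_t\,d\mu
$$
for the Bochner integrals, and $R_\gamma$ for the set of the vectors $I_\gamma(u)$ as $u$ ranges over all controls. Integrands with values in $E^*$ are defined in the same way, except that only $\langle\gamma(\cdot,\cdot),x\rangle$ is required to be measurable for each $x\in E$. Their integrals are Gelfand integrals, that is, $\langle I_\gamma(u),x\rangle=\int\langle\gamma(t,u(t)),x\rangle d\mu$ for every $x\in E$.

We call $\gamma$ \textit{compact} if $\Gamma(t)=\gamma(t,U(t))$ is weakly compact (weakly$^*\!$ compact in the Gelfand case) for every $t$. Then $\Gamma$ has a measurable graph. To see this, inject the range space into $\R^\N$ by a separating sequence of functionals; the image of $\Gamma$ is compact-valued, and it is measurable by the projection theorem. By the measurable selection theorem, $R_\gamma$ is the set of integrals of the measurable selectors of $\Gamma$. See \cite[Chapter III]{cv77} for these two theorems.

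\subsection{Lyapunov Convexity and Purification}
The measure space is \textit{saturated} if there is no $S\in\Sigma$ of positive measure for which $L^1(\mu|_S)$ is separable. The following result is due to \cite{po08,sy08}.

\begin{prop}
\label{sat}
If $(T,\Sigma,\mu)$ is saturated and $\gamma$ is a compact integrand with values in $E$ (resp.\ $E^*$), then $R_\gamma$ is convex and weakly (resp.\ weakly$^*\!$) compact.
\end{prop}

The next two lemmas are standard. In the Gelfand case, $\clco$ stands for the weakly$^*\!$ closed convex hull.

\begin{lem}
\label{relax}
If $\gamma$ is a compact integrand with values in $E$ (resp.\ $E^*$), then $\clco R_\gamma$ is weakly (resp.\ weakly$^*\!$) compact, and each of its points equals $I_\gamma(\lambda)$ for some relaxed control $\lambda$.
\end{lem}

\begin{proof}
Let $\Omega$ be the product of uncountably many copies of $\{0,1\}$ with the fair coin measure. The completed product $T\times\Omega$ is saturated. Regard $\gamma$ and $U$ as data on $T\times\Omega$. By Proposition \ref{sat}, the corresponding set of integrals is compact and convex. It contains $R_\gamma$, and hence $\clco R_\gamma$. Each of its points comes from a control $u$ on $T\times\Omega$, which we may take to be product measurable. Let $\lambda_t$ be the law of $u(t,\cdot)$ and apply the Fubini theorem.
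\end{proof}

The second lemma combines the purification theorem of \cite{dww51} with the approximation argument of \cite{uh69}.

\begin{lem}
\label{approx}
Let $h$ be an integrand with values in $\R^k$ and $g$ be an integrand with values in a separable Banach space. For every relaxed control $\lambda$ and $\varepsilon>0$ there is a control $u$ with $I_h(u)=I_h(\lambda)$ and $\|I_g(u)-I_g(\lambda)\|<\varepsilon$.
\end{lem}

\begin{proof}
Suppose first that $g=0$. For a.e.\ $t$, the vector $\int h(t,a)d\lambda_t$ lies in the convex hull of $h(t,U(t))$. By the Carath\'eodory theorem and measurable selection, it equals $\sum_{i=0}^k\alpha_i(t)h(t,u_i(t))$ for some controls $u_i$ and measurable convex weights $\alpha_i$. The Lyapunov theorem gives a measurable partition $T_0,\dots,T_k$ of $T$ with $\int_{T_i}h(t,u_i(t))d\mu=\int_T\alpha_i(t)h(t,u_i(t))d\mu$ for each $i$. Put $u=u_i$ on $T_i$.

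In general, choose a simple function $g_0$ on $T\times X$ with $I_{\|g-g_0\|}(\lambda)<\varepsilon/2$, and apply the first case to the finite-dimensional integrand $(h,g_0,\|g-g_0\|)$. The resulting control satisfies
\[
\|I_g(u)-I_g(\lambda)\|\le I_{\|g-g_0\|}(u)+I_{\|g-g_0\|}(\lambda)<\varepsilon. \qedhere
\]
\end{proof}

\subsection{Convex Sets of Finite Codimension}
For a convex set $D$, let $\ri D$ be its norm interior relative to its affine hull. A nonempty closed convex subset $D$ of a Banach space $W$ is \textit{compactly epi-Lipschitzian} (CEL) \textit{in $W$} if its affine hull is closed and of finite codimension in $W$ and $\ri D\ne\emptyset$. Borwein, Lucet, and Mordukhovich \cite{blm00} showed that this agrees with the usual meaning of the term. The following criterion is also theirs; we include a short proof.

\begin{prop}
\label{cel}
A nonempty closed convex set $D$ is CEL in $W$ if and only if $D+K$ has an interior point for some norm compact set $K\subset W$.
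\end{prop}

\begin{proof}
If $D$ is CEL, take for $K$ the unit ball of a finite-dimensional complement of $\lin(D-D)$. For the converse, we may assume that $0\in D$ and $2\varepsilon B\subset D+K$. Choose a finite-dimensional polytope $F$ with $K\subset F+\varepsilon B$. Since $D+F$ is closed and convex, comparison of support functions gives $\varepsilon B\subset D+F$. Hence $N=\lin D$ has finite codimension. Let $\pi$ be an algebraic projection of $W$ with kernel $N$. Since $\pi(\varepsilon B)\subset\pi(F)$, it is continuous, so $N$ is closed.

We now have $\varepsilon B\cap N\subset D+F'$, where $F'=(\mathrm{id}-\pi)(F)$ is a polytope in $N$. Write its vertices as $s_i(c_i-d_i)$ with $s_i>0$ and $c_i,d_i\in D$. With $s=\sum s_i$ and $d=\sum s_id_i$ we have $F'+d\subset sD$. Therefore $d+(\varepsilon B\cap N)\subset(1+s)D$.
\end{proof}

\begin{lem}
\label{dense}
Let $W_0$ be a dense subspace of a Hausdorff topological vector space $W$ and $N$ be a closed subspace of finite codimension. Then $W_0\cap N$ is dense in $N$.
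\end{lem}

\begin{proof}
Since $W_0+N=W$, the subspace $N$ has a finite-dimensional complement contained in $W_0$. The projection onto $N$ along this complement is continuous and maps $W_0$ into $W_0\cap N$.
\end{proof}

\section{Blunt Convex Sets in Banach Spaces}
\subsection{Characterization of Bluntness}
In this subsection $Z$ is an arbitrary Banach space, and topological terms refer to the norm unless stated otherwise.

\begin{dfn}
A nonempty closed convex set $C\subset Z$ is \textit{blunt} if no infinite-dimensional closed affine subspace of $Z$ meets $C$ in exactly one point.
\end{dfn}

Translates of blunt sets are blunt. If $C$ is blunt and meets a closed subspace $W$, then $C\cap W$ is blunt in $W$. Also, $\{r\}\times C$ is blunt in $\R\times Z$ for every $r\in\R$.

\begin{lem}
\label{baire}
Let $D$ be a closed convex subset of a Banach space $W$ with $0\in D$. If $D$ is not CEL in $W$, then there is a sequence $\{v_n\}_{n\in\N}$ in $W$ with $\sum\|v_n\|<1/4$ such that $\sum a_nv_n\notin D$ for every nonzero $a\in\ell^\infty$.
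\end{lem}

\begin{proof}
For $v\in\ell^1(W)$ and $a\in[-1,1]^\N$, put $S_va=\sum a_nv_n$. For $j,m\in\N$ and $\sigma\in\{-1,1\}$, let
$$
Q=\{a\in[-1,1]^\N\mid\sigma a_j\ge1/m\},\qquad O_Q=\{v\in\ell^1(W)\mid S_v(Q)\cap D=\emptyset\}.
$$
The set $S_v(Q)$ is compact and $\|S_va-S_{v'}a\|\le\|v-v'\|_1$, so $O_Q$ is open.

To see that $O_Q$ is dense, take any $v$ and consider the compact set $K=\{-S_va/|a_j|\mid a\in Q\}$. By Proposition \ref{cel}, there are arbitrarily small vectors $w\notin mD+K$. Obtain $v'$ from $v$ by replacing $v_j$ with $v_j+\sigma w$. If $S_{v'}a=S_va+|a_j|w$ belonged to $D$ for some $a\in Q$, then $w$ would belong to $|a_j|^{-1}D+K\subset mD+K$. Hence $v'\in O_Q$.

By the Baire theorem, some $v$ with $\|v\|_1<1/4$ lies in all of the countably many sets $O_Q$. The sets $Q$ cover $[-1,1]^\N\setminus\{0\}$. Since $sD\subset D$ for $0\le s\le1$, the conclusion extends to every nonzero $a\in\ell^\infty$.
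\end{proof}

A set $C$ is blunt exactly when $C-y$ satisfies condition (i) below for every $y\in C$.

\begin{thm}
\label{geo}
Let $C$ be a closed convex subset of $Z$ with $0\in C$. The following conditions are equivalent.
\begin{enumerate}[\rm(i)]
\item Every infinite-dimensional closed subspace of $Z$ contains a nonzero point of $C$.
\item Every infinite-dimensional subspace of $Z$ contains a nonzero point of $C$.
\item $C\cap W$ is CEL in $W$ for every closed subspace $W$ of $Z$.
\item There is a closed subspace $M$ of finite codimension in $Z$ such that every one-dimensional subspace of $M$ contains a nonzero point of $C$.
\end{enumerate}
\end{thm}

\begin{proof}
(ii) $\Rightarrow$ (iii): If $C\cap W$ is not CEL in $W$, then the vectors given by Lemma \ref{baire} are linearly independent and their span meets $C$ only at $0$.

(iii) $\Rightarrow$ (ii): Let $W_0$ be an infinite-dimensional subspace and $W$ be its closure. The subspace $N=\lin(C\cap W)$ is closed and of finite codimension in $W$. By Lemma \ref{dense}, $W_0$ meets the nonempty open subset $\ri(C\cap W)\setminus\{0\}$ of $N$.

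(i) $\Rightarrow$ (ii): Suppose that a subspace $W_0$ of countably infinite dimension meets $C$ only at $0$. Its closure $W$ is separable, and the preceding paragraph shows that $D=C\cap W$ is not CEL in $W$. We first enlarge $D$ by an infinite-dimensional ball without making it CEL.

Let $\{x_n\}$ be dense in $W$. We choose unit vectors $p_n\in W^*$ and $e_n\in W$ inductively. Let $K_n$ be the convex hull of $0$ and the vectors $\pm nx_j,\pm ne_j$ with $j<n$. The closed convex set $D+K_n$ has empty interior, so it misses a point of norm less than $1/n$. Separation gives a unit functional $p_n$ with $p_n\le1/n$ on $D+K_n$. Thus
$$
p_n\le1/n\ \text{ on $D$},\qquad|p_n(x_j)|,\,|p_n(e_j)|\le1/n^2\ \text{ for $j<n$}.
$$
Then choose $e_n\in\bigcap_{j\le n}\ker p_j$ by Mazur's construction, so that $\{e_n\}$ is a basic sequence with basis constant at most $2$; see \cite[Theorem 1.a.5 and Lemma 1.a.6]{lt77}.

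Let $H$ be the closed span of $\{e_n\}$. The coefficients of a vector in $B\cap H$ are at most $4$ in absolute value, and $p_n(e_j)=0$ for $j\ge n$. Hence $p_n\le5/n$ on the closure $D'$ of $D+(B\cap H)$. Moreover, $p_n\to0$ pointwise on $W$, and therefore uniformly on compact sets. If $D'+K$ contained the ball $\varepsilon B$ of $W$ for a compact set $K$, we would get $\varepsilon\le5/n+\max_Kp_n\to0$. So $D'$ is not CEL in $W$.

Apply Lemma \ref{baire} to $D'$. Since $\sum\|v_n\|<1/4$, the sequence $\{e_n+v_n\}$ is basic and equivalent to $\{e_n\}$; see \cite[Proposition 1.a.9]{lt77}. By (i), its closed span contains a nonzero point $\sum a_n(e_n+v_n)$ of $D$. Scaling down, we may assume that $\|\sum a_ne_n\|\le1$. Then $\sum a_nv_n\in D'$ with $a\in\ell^\infty\setminus\{0\}$, a contradiction.

(ii) and (iii) $\Rightarrow$ (iv): Call $v\ne0$ \textit{transversal} if $\R v\cap C=\{0\}$. Call a closed subspace \textit{bad} if each of its closed subspaces of finite codimension contains a transversal vector. We claim that every bad subspace $W$ contains a bad subspace $W'$ and a vector $v$ such that
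\begin{equation}
\label{eq1}
(sv+W')\cap C=\emptyset\quad\text{for every $s\ne0$}.
\end{equation}
Let $H$ be the closed span of the transversal vectors in $W$. A closed subspace of finite codimension in $H$ is the intersection of $H$ with a closed subspace of finite codimension in $W$. Hence $H$ is bad, and so are its closed subspaces of finite codimension. Put $N=\lin(C\cap H)$. If $N\ne H$, then by (iii) we may take $W'=N$ and any $v\in H\setminus N$.

If $N=H$, then $C\cap H$ has nonempty interior in $H$. The line spanned by a transversal vector of $H$ misses this interior, so that vector is annihilated by a nonzero functional in $H^*$ that is nonnegative on $C\cap H$. Let $p$ be one such functional. By the definition of $H$, some transversal vector of $H$ lies outside $\ker p$; let $q$ be a functional associated with it. Then $p$ and $q$ are linearly independent. Take $W'=\ker p\cap\ker q$ and $v\in H$ with $p(v)=1$ and $q(v)=-1$. This proves the claim.

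If (iv) fails, then $W_1=Z$ is bad. The claim yields bad subspaces $W_1\supset W_2\supset\cdots$ and vectors $v_n\in W_n$ such that $v_n$ and $W_{n+1}$ satisfy \eqref{eq1}. A nontrivial finite linear combination of these vectors lies in $sv_n+W_{n+1}$ for some $n$ and some $s\ne0$, and hence outside $C$. This contradicts (ii).

(iv) $\Rightarrow$ (i): Every infinite-dimensional subspace meets $M$ nontrivially.
\end{proof}

\begin{rem}
The perturbation of a basic sequence in the proof of (i) $\Rightarrow$ (ii) is in the spirit of \cite{dr84,kt11}, where closed subspaces avoiding operator ranges are constructed.
\end{rem}

Condition (iv) is the convenient one in examples.

\begin{exmp}
\label{ex1}
Let $\{p_n\}$ be a bounded sequence in $Z^*$ and $C=\{x\mid p_n(x)\le1\ \forall n\}$. If $\limsup_np_n(y)<1$ for every $y\in C$, then $C$ is blunt: at $y$, take $M=\bigcap_{n\le m}\ker p_n$ with $m$ large. In particular, the unit ball of $c_0$ is blunt.
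\end{exmp}

\begin{exmp}
\label{ex2}
In infinite dimensions, a set with an exposed point is not blunt. A closed convex cone $C$ in the separable space $E$ is blunt if and only if $C\cap(-C)$ has finite codimension. For sufficiency, take $M=C\cap(-C)$. For necessity, write $C=\bigcap_n\{p_n\ge0\}$ with $\|p_n\|\le1$ and put $p=\sum2^{-n}p_n$. Then $C\cap\ker p=C\cap(-C)$, and (iii) applies.
\end{exmp}

\begin{exmp}
\label{ex3}
Identify $x\in\ell^2$ with the function $x(s)=\sum_{k\ge0}x_ks^k$ on $[0,1/2]$, and let
$$
C_g=\{x\in\ell^2\mid x(s)\ge g(s)\ \text{for every $s\in[0,1/2]$}\}.
$$
If $g$ is real analytic in a neighborhood of $[0,1/2]$, then $C_g$ is blunt if and only if $g\notin\ell^2$. Indeed, if $g\in\ell^2$, then the functional $x\mapsto-\int_0^{1/2}x(s)ds$ exposes $g$. If $g\notin\ell^2$ and $y\in C_g$, then $y-g$ has finitely many zeros, each of finite order. Let $M$ consist of the $v\in\ell^2$ that vanish at these zeros to at least the same orders. For $v\in M$ the quotient $v/(y-g)$ is bounded, so $y\pm\varepsilon v\in C_g$ for small $\varepsilon>0$.
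\end{exmp}

\begin{exmp}
\label{ex4}
Now let $g(s)=-e^{-1/s}$ with $g(0)=0$. Then $C_g$ is again blunt. At $y\in C_g\setminus\{0\}$, the first nonzero coefficient $y_k$ is positive, so $y(s)-g(s)\ge y_ks^k/2$ near $0$. Since $y-g$ is analytic on $(0,1)$, the preceding argument applies. At $y=0$, take $M=\ell^2$. Given $v\ne0$, we may change its sign so that $v\ge0$ on some interval $[0,\delta]$. Since $g\le-e^{-1/\delta}$ on $[\delta,1/2]$, we have $\varepsilon v\in C_g$ for small $\varepsilon>0$.

On the other hand, $C_g\cap(-C_g)=\{0\}$. Thus a blunt set can have an extreme point, and the intersection of two blunt sets need not be blunt.
\end{exmp}

\subsection{The Case for Bounded Sets}
A Banach space is \textit{isomorphically polyhedral} if it has an equivalent norm for which the unit ball of every finite-dimensional subspace is a polytope. A \textit{boundary} of a norm is a subset $P$ of the dual unit ball such that for every $x$ there is $p\in P$ with $p(x)=\|x\|$. In the next result, (i) $\Leftrightarrow$ (ii) is due to Fonf \cite{fo80,fo00} and (ii) $\Leftrightarrow$ (iii) to H\'ajek \cite{ha95}.

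\begin{prop}
\label{fh}
For a separable Banach space, the following conditions are equivalent.
\begin{enumerate}[\rm(i)]
\item It is isomorphically polyhedral.
\item It has an equivalent norm with a countable boundary.
\item It has an equivalent norm with a boundary that is covered by countably many norm compact sets.
\end{enumerate}
\end{prop}

\begin{thm}
\label{poly}
A separable Banach space $E$ contains a bounded blunt set if and only if it is isomorphically polyhedral.
\end{thm}

\begin{proof}
We may assume that $E$ is infinite dimensional. If $E$ is isomorphically polyhedral, renorm it so that it has a countable boundary $\{q_n\}$, and let
$$
C=\{x\in E\mid(1+1/n)q_n(x)\le1\ \forall n\}.
$$
Every $y\in C$ satisfies $\|y\|=q_n(y)<1$ for some $n$. Hence $C$ is bounded and $\limsup_n(1+1/n)q_n(y)\le\|y\|<1$. By Example \ref{ex1}, $C$ is blunt.

Conversely, let $C$ be bounded and blunt. By Theorem \ref{geo}, $C$ is CEL, and we may assume that $0\in\ri C$. Adding a finite-dimensional summand preserves isomorphic polyhedrality, so we may replace $E$ by $\lin C$ and assume that $0\in\mathrm{int}\,C$. Let $P$ be the set of $p\in E^*$ that attain the maximum value $1$ on $C$. Then $P$ is bounded, and $P\cup(-P)$ is a boundary of the equivalent norm with unit ball $C\cap(-C)$. By Proposition \ref{fh}, it suffices to cover $P$ by countably many totally bounded sets.

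For $p\in P$, apply Theorem \ref{geo}(iii) with $W=\ker p$ at a point where $p$ attains its maximum. This gives $y_p\in C$, a closed subspace $M_p\subset\ker p$ of finite codimension, and $k_p\in\N$ such that
$$
p(y_p)=1\quad\text{and}\quad y_p+k_p^{-1}(B\cap M_p)\subset C.
$$
Since $E$ is separable, $P$ is a countable union of sets $P'$ on which $k_p$ has a constant value $k$ and $\|y_q-y_p\|\le1/(8k)$ for all $p,q\in P'$. Fix such a set. For $p,q\in P'$ and $v\in B\cap M_p$, we have $q(y_p+v/k)\le q(y_q)$ and $p(y_q-y_p)\le0$. Therefore
$$
(q-p)(v)=q(v)\le k\,q(y_q-y_p)\le k\,(q-p)(y_q-y_p)\le\tfrac18\|q-p\|.
$$
By the Hahn--Banach theorem, $q-p$ lies within $\|q-p\|/8$ of the finite-dimensional space $M_p^\perp$.

Now let $A\subset P'$ have diameter at most $d>0$, and fix $p\in A$. Then $A-p$ lies within $d/8$ of a bounded subset of $M_p^\perp$. Hence $A$ is covered by finitely many balls of radius $d/4$, so it is a finite union of sets of diameter at most $d/2$. Starting from the bounded set $P'$ and iterating, we conclude that $P'$ is totally bounded.
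\end{proof}

\section{Nonconvex Variational Problems with a Fixed Constraint Set}
\subsection{The Case for Bochner Integrals}
We call a triple $(\varphi,\Phi,U)$ \textit{admissible} if it satisfies the following hypotheses, which are those of the existence theorem in \cite{sa19} apart from feasibility. A Carath\'eodory function is one that is measurable in $t\in T$ and continuous in $a\in X$.

\begin{description}
\item[$\mathbf{(H_1)}$] $\varphi:T\times X\to\R$ and $\Phi:T\times X\to E$ are Carath\'eodory functions;
\item[$\mathbf{(H_2)}$] $U:T\twoheadrightarrow X$ has nonempty values and its graph is in $\Sigma\otimes\mathrm{Borel}(X)$;
\item[$\mathbf{(H_3)}$] the multifunction $t\mapsto\{(\varphi(t,a),\Phi(t,a))\mid a\in U(t)\}$ is integrably bounded and has weakly compact values.
\end{description}

Under these hypotheses, $(\varphi,\Phi)$ is a compact integrand with values in $\R\times E$. Problem \eqref{P} is \textit{feasible} if $I_\Phi(u)\in C$ for some control $u$. The \textit{value function} is
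$$
V(x)=\inf\{I_\varphi(u)\mid\text{$u$ is a control with $I_\Phi(u)\in C+x$}\},\qquad x\in E,
$$
where $\inf\emptyset=+\infty$.

We first show that a relaxed control whose integral lies in a blunt set can be replaced by an ordinary one. The integral may change, but it stays in the set.

\begin{prop}
\label{pur}
Let $D\subset E$ be blunt and $\gamma$ be an integrand with values in $E$. If $I_\gamma(\lambda)\in D$ for some relaxed control $\lambda$, then $I_\gamma(u)\in D$ for some control $u$.
\end{prop}

\begin{proof}
Subtracting $\int\gamma(t,a)d\lambda_t$ from $\gamma$ and $I_\gamma(\lambda)$ from $D$, we may assume that
\begin{equation}
\label{eq2}
\int_X\gamma(t,a)d\lambda_t=0\ \text{ a.e.\ $t\in T$}\quad\text{and}\quad0\in D.
\end{equation}
Consider the subspace
$$
W_0=\{I_{\theta\gamma}(\lambda)\mid\text{$\theta:T\times X\to\R$ is bounded and measurable}\}
$$
and its closure $W$. If $p\in E^*$ vanishes on $W$, then $p\circ\gamma=0$ almost everywhere for the measure $d\lambda_t\,d\mu$. Since $W$ is the common kernel of countably many such functionals,
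\begin{equation}
\label{eq3}
\gamma(t,a)\in W\quad\text{almost everywhere for $d\lambda_t\,d\mu$}.
\end{equation}

By Theorem \ref{geo}, $D\cap W$ is CEL in $W$. Put $N=\lin(D\cap W)$. Lemma \ref{dense} gives a point
$$
z=I_{\theta\gamma}(\lambda)\in\ri(D\cap W).
$$
Since $0\in D\cap W$, this inclusion persists when $\theta$ is multiplied by a number in $(0,1]$. So we may assume that $|\theta|\le1/2$. Then
$$
d\lambda'_t(a)=\left(1+\theta(t,a)-\int_X\theta(t,b)d\lambda_t(b)\right)d\lambda_t(a)
$$
defines a relaxed control, and $I_\gamma(\lambda')=z$ by \eqref{eq2}.

Choose a continuous linear map $L:E\to\R^k$ with $W\cap\ker L=N$, and put $h=(L\circ\gamma,1_{\{\gamma\notin W\}})$. By \eqref{eq3}, $I_h(\lambda')=0$. Take $\varepsilon>0$ with $z+(\varepsilon B\cap N)\subset D$. Lemma \ref{approx} provides a control $u$ with $I_h(u)=0$ and $\|I_\gamma(u)-z\|<\varepsilon$. The first condition says that $\gamma(t,u(t))\in W$ a.e.\ and $L(I_\gamma(u))=0$. Hence $I_\gamma(u)\in N$, and the second condition gives $I_\gamma(u)\in D$.
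\end{proof}

\begin{thm}
\label{main}
Let $(T,\Sigma,\mu)$ be nonatomic and $C$ be a nonempty closed convex subset of $E$. The following conditions are equivalent.
\begin{enumerate}[\rm(i)]
\item $(T,\Sigma,\mu)$ is saturated or $C$ is blunt.
\item For every admissible triple, \eqref{P} has a solution whenever it is feasible.
\item For every admissible triple, $V$ is convex.
\item For every admissible triple, $V$ is weakly lower semicontinuous.
\end{enumerate}
If they hold, then for every admissible triple and every $x\in E$,
\begin{equation}
\label{eq4}
V(x)=\inf\{r\mid(r,z)\in\clco R_{(\varphi,\Phi)},\ z\in C+x\}.
\end{equation}
If they fail, then (ii) fails for a triple in which $U$ is a constant two-point set and $I_\Phi$ takes an arbitrarily prescribed value in $C$.
\end{thm}

\begin{proof}
(i) $\Rightarrow$ (ii), (iii), (iv): Put $K=\clco R_{(\varphi,\Phi)}$, and let $(r,z)\in K$ with $z\in C+x$. Then there is a control $u$ with $I_\varphi(u)=r$ and $I_\Phi(u)\in C+x$. If the measure space is saturated, this follows from Proposition \ref{sat}. If $C$ is blunt, it follows from Lemma \ref{relax} and Proposition \ref{pur}, applied to the blunt subset $\{r\}\times(C+x)$ of $\R\times E$. This proves \eqref{eq4}. Since $K$ is weakly compact and $C$ is weakly closed, the infimum in \eqref{eq4} is attained whenever it is finite, and hence it is attained by a control. Moreover,
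$$
\{(r,x)\in\R\times E\mid V(x)\le r\}=K+(\R_+\times(-C)),
$$
and this set is convex and weakly closed.

(ii), (iii), or (iv) $\Rightarrow$ (i): Suppose that (i) fails. Take $y\in C$ and an infinite-dimensional closed subspace $H$ with $C\cap(y+H)=\{y\}$. We place in $H$ the usual counterexample to the Lyapunov theorem (cf.\ \cite{du77,ks13,po08}). Choose $S\in\Sigma$ with $0<\mu(S)<\mu(T)$ and $L^1(\mu|_S)$ separable, a sequence $\{A_n\}$ dense in the measure algebra of $S$, and a basic sequence $\{v_n\}$ in $H$ with $\sum\|v_n\|<\infty$. Put $f=\sum1_{A_n}v_n$. For a measurable function $\sigma:S\to\{-1,1\}$, the numbers $\int_{A_n}\sigma d\mu$ do not all vanish. Hence
\begin{equation}
\label{eq5}
y+\int_S\sigma fd\mu=y+\sum_n\left(\int_{A_n}\sigma d\mu\right)v_n\notin C.
\end{equation}
By the Lyapunov theorem, $\sigma$ can be chosen so that any finitely many of these numbers vanish. Therefore there are such functions $\sigma_k$, $k\ge1$, for which the vectors $z_k=\int_S\sigma_kfd\mu$ satisfy $\sum\|z_k\|<\infty$.

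Let $y_0\in C$ be the prescribed value and put $z_0=y-y_0$. Partition $T\setminus S$ into sets $T_0,T_1,\dots$ of positive measure. Fix distinct points $a_+,a_-\in X$ and a continuous function $\chi:X\to[0,1]$ with $\chi(a_+)=1$ and $\chi(a_-)=0$. Define $U(t)=\{a_+,a_-\}$ and
$$
(\varphi,\Phi)(t,a)=
\begin{cases}
\left(0,\ \dfrac{y}{\mu(T)}+(2\chi(a)-1)f(t)\right) & \text{if $t\in S$},\\[10pt]
\left(\chi(a),\ \dfrac{y}{\mu(T)}-\dfrac{\chi(a)}{\mu(T_k)}z_k\right) & \text{if $t\in T_k$}.
\end{cases}
$$
This triple is admissible. For $k\ge1$, let $u_k$ equal $a_+$ on $\{\sigma_k=1\}\cup T_k$ and $a_-$ elsewhere. Then $I_\Phi(u_k)=y$ and $I_\varphi(u_k)=\mu(T_k)\to0$, so $V(0)=0$. A control of zero cost equals $a_-$ a.e.\ outside $S$, and it is infeasible by \eqref{eq5}. Thus (ii) fails. Switching $u_1$ to $a_+$ on $T_0$ gives a control with $I_\Phi=y_0$.

Finally, change $U(t)$ to $\{a_-\}$ for $t\notin S$. For the new triple, $V(0)=+\infty$ by \eqref{eq5}, whereas the sign functions $\pm\sigma_k$ show that $V(\pm z_k)=0$ for $k\ge1$. Since $z_k\to0$, both (iii) and (iv) fail.
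\end{proof}

Taking $y_0\in\mathrm{int}\,C$, when this set is nonempty, shows that the Slater condition is no substitute for bluntness. Theorems \ref{poly} and \ref{main} together give a variational characterization of polyhedrality.

\begin{cor}
Suppose that $(T,\Sigma,\mu)$ is not saturated. There is a nonempty bounded closed convex set $C\subset E$ for which every feasible problem \eqref{P} with an admissible triple has a solution if and only if $E$ is isomorphically polyhedral.
\end{cor}

Such sets therefore exist in $c_0$ and in the space of continuous functions on a countable compact metric space. They do not exist in $\ell^p$ or $L^p[0,1]$ with $1\le p<\infty$, or in $C[0,1]$, because every infinite-dimensional closed subspace of an isomorphically polyhedral space contains a copy of $c_0$; see \cite{fo81}.

\begin{rem}
The existence theorem of \cite{sa19} allows weakly closed sets $C$ that are not convex. The proof above gives existence without saturation whenever $C$ is weakly closed and is a union of blunt sets. We do not characterize the nonconvex sets with this property.
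\end{rem}

\subsection{The Case for Gelfand Integrals}
Now let $C\subset E^*$, and read the constraint in \eqref{P} and in the definition of $V:E^*\to\R\cup\{+\infty\}$ as a Gelfand integral. A triple is \textit{admissible} if it satisfies $\mathrm{(H_2)}$ and the following hypotheses.

\begin{description}
\item[$\mathbf{(H_1^*)}$] $\varphi$ and $\langle\Phi(\cdot,\cdot),x\rangle$ are Carath\'eodory functions for every $x\in E$, where $\Phi:T\times X\to E^*$;
\item[$\mathbf{(H_3^*)}$] the multifunction $t\mapsto\{(\varphi(t,a),\Phi(t,a))\mid a\in U(t)\}$ is integrably bounded and has weakly$^*\!$ compact values.
\end{description}

The proof of Proposition \ref{pur} does not carry over directly, because Lemma \ref{approx} is false for Gelfand integrals. For instance, on the Lebesgue interval the measures $\int\sigma(t)\delta_t\,dt$ with $\sigma(t)=\pm1$ all have norm one, although randomizing the sign gives $0$. We make up for this by using bluntness at all points of the constraint set.

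\begin{lem}
\label{dual}
Let $F$ be a Banach space and $D\subset F^*$ be weakly$^*\!$ closed and blunt.
\begin{enumerate}[\rm(i)]
\item The affine hull of $D$ is weakly$^*\!$ closed.
\item Every $p\in F^{**}$ that attains its maximum on $D$ belongs to $F$.
\item If $0$ is a norm interior point of $D$, then $Q=\{q\in F\mid\langle x^*,q\rangle\le1\ \forall x^*\in D\}$ is weakly compact.
\end{enumerate}
\end{lem}

\begin{proof}
Let $p\in F^{**}$ attain its maximum on $D$, and let $D_p$ be the set of maximizers. By Theorem \ref{geo}(iii) with $W=\ker p$, there is $y\in\ri D_p$, and $M=\lin(D_p-y)$ has finite codimension in $F^*$. If $y\pm v\in D$, then $p(v)=0$, so $v\in M$. Hence for small $\varepsilon>0$,
$$
\varepsilon B\cap M=\{v\in\varepsilon B\mid y+v\in D,\ y-v\in D\}.
$$
The right-hand side is weakly$^*\!$ closed, so $M$ is weakly$^*\!$ closed by the Krein--\v{S}mulian theorem. The case $p=0$ gives (i). In general, $p$ vanishes on a weakly$^*\!$ closed subspace of finite codimension, which gives (ii).

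In (iii), $Q$ is bounded, closed, and convex. By the bipolar theorem, $\rho(x^*)=\sup_{q\in Q}\langle x^*,q\rangle$ is the gauge of $D$. If $\rho(x^*)=0$, the supremum is attained at $q=0$. Otherwise $x^*/\rho(x^*)$ is a boundary point of $D$, so some $p\in F^{**}$ attains there its maximum value $1$ over $D$. By (ii), $p\in Q$, and the supremum is attained at $p$. Thus every $x^*\in F^*$ attains its supremum on $Q$, and $Q$ is weakly compact by James's theorem \cite{ja64}.
\end{proof}

\begin{prop}
\label{pur*}
Let $D\subset E^*$ be weakly$^*\!$ closed and blunt, and let $\gamma$ be an integrand with values in $E^*$. If $I_\gamma(\lambda)\in D$ for some relaxed control $\lambda$, then $I_\gamma(u)\in D$ for some control $u$.
\end{prop}

\begin{proof}
As in Proposition \ref{pur}, assume \eqref{eq2} and define $W_0$. Let $W$ be the weak$^*\!$ closure of $W_0$. Since the annihilator $W_\perp\subset E$ is separable, \eqref{eq3} holds. By Theorem \ref{geo} and Lemma \ref{dual}(i), applied in $W=(E/W_\perp)^*$, the subspace $N=\lin(D\cap W)$ is weakly$^*\!$ closed and of finite codimension in $W$. It is the dual of the separable space $F=E/N_\perp$, and $D\cap W$ is a weakly$^*\!$ closed blunt subset of $N$ with nonempty norm interior.

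We claim that $W_0$ meets $\ri(D\cap W)$. Otherwise, separation gives a nonzero $p\in N^*$ that vanishes on $W_0\cap N$ and is nonpositive on $D\cap W$. It attains its maximum over $D\cap W$ at $0$, so it is weakly$^*\!$ continuous by Lemma \ref{dual}(ii). But $W_0\cap N$ is weakly$^*\!$ dense in $N$ by Lemma \ref{dense}, so $p=0$, a contradiction. As before, we obtain a relaxed control $\lambda'$ such that $z=I_\gamma(\lambda')\in\ri(D\cap W)$ and $\gamma\in W$ almost everywhere for $d\lambda'_t\,d\mu$.

Let $Q\subset F$ be the polar of $(D\cap W)-z$. By Lemma \ref{dual}(iii) and the separability of $F$, it is compact and metrizable in the weak topology. Hence the space $\mathcal{C}(Q)$ of continuous functions on $Q$ is separable. Choose a weakly$^*\!$ continuous projection $\pi$ of $W$ onto $N$, and define a bounded operator $J:W\to\mathcal{C}(Q)$ by
$$
(Jv)(q)=\langle\pi v,q\rangle.
$$
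Put $g=J\circ\gamma$ where $\gamma\in W$, and $g=0$ elsewhere. For each $q\in Q$, the functional $v\mapsto(Jv)(q)$ is weakly$^*\!$ continuous. Since the evaluations generate the Borel $\sigma$-algebra of $\mathcal{C}(Q)$, it follows that $g$ is an integrand in the Bochner sense. It also follows that $I_g(\lambda')=Jz$, and that $I_g(u)=J(I_\gamma(u))$ whenever $\gamma(t,u(t))\in W$ a.e.

Choose a weakly$^*\!$ continuous linear map $L:E^*\to\R^k$ with $W\cap\ker L=N$. Apply Lemma \ref{approx} to $\lambda'$, $g$, and $h=(L\circ\gamma,1_{\{\gamma\notin W\}})$ with $\varepsilon=1$. The resulting control $u$ satisfies $I_\gamma(u)\in N$ and
$$
\langle I_\gamma(u)-z,q\rangle<1\quad\text{for every $q\in Q$}.
$$
By the bipolar theorem, $I_\gamma(u)\in D\cap W$.
\end{proof}

\begin{thm}
\label{main*}
Let $(T,\Sigma,\mu)$ be nonatomic and $C$ be a nonempty weakly$^*\!$ closed convex subset of $E^*$. The following conditions are equivalent.
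\begin{enumerate}[\rm(i)]
\item $(T,\Sigma,\mu)$ is saturated or $C$ is blunt.
\item For every admissible triple, \eqref{P} has a solution whenever it is feasible.
\item For every admissible triple, $V$ is convex.
\item For every admissible triple, $V$ is weakly$^*\!$ lower semicontinuous.
\end{enumerate}
The last two assertions of Theorem \ref{main} hold as well.
\end{thm}

\begin{proof}
Assume (i). By Lemma \ref{relax}, $K=\clco R_{(\varphi,\Phi)}$ is weakly$^*\!$ compact. Let $(r,z)\in K$ with $z\in C+x^*$. Proposition \ref{sat} in the saturated case, and Lemma \ref{relax} with Proposition \ref{pur*} in the blunt case, give a control with $I_\varphi(u)=r$ and $I_\Phi(u)\in C+x^*$. Hence \eqref{eq4} holds and its finite values are attained by controls. The epigraph of $V$ is the weakly$^*\!$ closed convex set $K+(\R_+\times(-C))$. This proves (ii)--(iv).

If (i) fails, carry out the construction in the proof of Theorem \ref{main} in the Banach space $E^*$. The functions obtained are separably valued and Bochner integrable, so their Bochner and Gelfand integrals agree. The first triple violates (ii), and the second violates (iii) and (iv).
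\end{proof}

\begin{rem}
If $E$ is infinite dimensional, then no weakly$^*\!$ compact convex set $C\subset E^*$ is blunt. Indeed, its support function on the separable space $E$ has a point of G\^ateaux differentiability by Mazur's theorem, and so $C$ has an exposed point. Bounded constraint sets in $E^*$ therefore always require saturation. Unbounded ones need not: Examples \ref{ex3} and \ref{ex4} hold with the same proofs when $\ell^2$ is replaced by $\ell^\infty=(\ell^1)^*$.
\end{rem}

\begin{thebibliography}{00}
\bibitem{as22}
Y. Askoura, M. Sbihi: A bang-bang principle for the conditional expectation vector measure, arXiv:2201.13196 (2022).

\bibitem{ap65}
R.\,J. Aumann, M. Perles: A variational problem arising in economics, J.\ Math.\ Anal.\ Appl.\ 11 (1965) 488--503.

\bibitem{bl73}
H. Berliocchi, J.-M. Lasry: Int\'egrandes normales et mesures param\'etr\'ees en calcul des variations, Bull.\ Soc.\ Math.\ France 101 (1973) 129--184.

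\bibitem{blm00}
J. Borwein, Y. Lucet, B. Mordukhovich: Compactly epi-Lipschitzian convex sets and functions in normed spaces, J.\ Convex Anal.\ 7 (2000) 375--393.

\bibitem{cv77}
C. Castaing, M. Valadier: Convex Analysis and Measurable Multifunctions, Lect.\ Notes Math.\ 580, Springer, Berlin (1977).

\bibitem{du77}
J. Diestel, J.\,J. Uhl, Jr.: Vector Measures, Amer.\ Math.\ Soc., Providence (1977).

\bibitem{dr84}
L. Drewnowski: Quasi-complements in F-spaces, Studia Math.\ 77 (1984) 373--391.

\bibitem{dww51}
A. Dvoretzky, A. Wald, J. Wolfowitz: Elimination of randomization in certain statistical decision procedures and zero-sum two-person games, Ann.\ Math.\ Statist.\ 22 (1951) 1--21.

\bibitem{fo80}
V.\,P. Fonf: Some properties of polyhedral Banach spaces, Funct.\ Anal.\ Appl.\ 14 (1980) 323--324.

\bibitem{fo81}
V.\,P. Fonf: Polyhedral Banach spaces, Math.\ Notes 30 (1981) 809--813.

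\bibitem{fo00}
V.\,P. Fonf: On the boundary of a polyhedral Banach space, Extracta Math.\ 15 (2000) 145--154.

\bibitem{ha95}
P. H\'ajek: Smooth norms that depend locally on finitely many coordinates, Proc.\ Amer.\ Math.\ Soc.\ 123 (1995) 3817--3821.

\bibitem{ja64}
R.\,C. James: Weakly compact sets, Trans.\ Amer.\ Math.\ Soc.\ 113 (1964) 129--140.

\bibitem{ks13}
M.\,A. Khan, N. Sagara: Maharam-types and Lyapunov's theorem for vector measures on Banach spaces, Illinois J.\ Math.\ 57 (2013) 145--169.

\bibitem{ks14}
M.\,A. Khan, N. Sagara: The bang-bang, purification and convexity principles in infinite dimensions: Additional characterizations of the saturation property, Set-Valued Var.\ Anal.\ 22 (2014) 721--746.

\bibitem{kr68}
J.\,F.\,C. Kingman, A.\,P. Robertson: On a theorem of Lyapunov, J.\ London Math.\ Soc.\ 43 (1968) 347--351.

\bibitem{kt11}
D. Kitson, R.\,M. Timoney: Operator ranges and spaceability, J.\ Math.\ Anal.\ Appl.\ 378 (2011) 680--686.

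\bibitem{kn75}
G. Knowles: Lyapunov vector measures, SIAM J.\ Control 13 (1975) 294--303.

\bibitem{lt77}
J. Lindenstrauss, L. Tzafriri: Classical Banach Spaces I: Sequence Spaces, Springer, Berlin (1977).

\bibitem{po08}
K. Podczeck: On the convexity and compactness of the integral of a Banach space valued correspondence, J.\ Math.\ Econom.\ 44 (2008) 836--852.

\bibitem{sa17}
N. Sagara: Relaxation and purification for nonconvex variational problems in dual Banach spaces: The minimization principle in saturated measure spaces, SIAM J.\ Control Optim.\ 55 (2017) 3154--3170.

\bibitem{sa19}
N. Sagara: Optimality conditions for nonconvex variational problems with integral constraints in Banach spaces, arXiv:1902.09533 (2019).

\bibitem{sy08}
Y.\,N. Sun, N.\,C. Yannelis: Saturation and the integration of Banach valued correspondences, J.\ Math.\ Econom.\ 44 (2008) 861--865.

\bibitem{uh69}
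J.\,J. Uhl, Jr.: The range of a vector-valued measure, Proc.\ Amer.\ Math.\ Soc.\ 23 (1969) 158--163.
\end{thebibliography}
\end{document}
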